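# Arbitrary Patterns in the Value of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker tests one state of a finite Markov chain in each period, and predicts the state at a deadline. Shaiderman and Solan showed that a longer horizon cannot lower her value under a stationary prior, but can under other priors. We show that when she is paid for a correct prediction, a single positive transition matrix on twelve states produces *every* infinite sequence of rises and falls of the value as the prior varies. For the same payoff and *every* set $S$ of positive integers, we construct a stationary reversible chain on sixteen states in which testing once every $t$ periods has a finite predictive learning index exactly when $t\in S$. This answers two of their questions negatively. We also prove their conjecture that, for this payoff, the index of a $k$-state homothetic chain is at most $k$. The bound is attained, and for other payoffs the index can be infinite.

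**Subject Classification:** Decision analysis: Theory. Dynamic programming: Markov, finite state.

## 1 Introduction

When the state of nature is fixed, one more observation never hurts (Blackwell [2]). When the state moves, waiting for that observation also changes what has to be predicted. Shaiderman and Solan [7] studied this tension for a searcher who may inspect one location per period. They proved that in a stationary environment the value never falls with the horizon, and that once it stops rising it remains constant. They also exhibited a non-stationary environment in which it falls at every step.

How much further does this structure extend? Must the value at least settle into a trend or a cycle, whatever the prior? If finitely many daily inspections exhaust the useful information, is the same true of weekly ones? We show that both answers are negative, and that in each case every pattern occurs.

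**The model.** We use the model of [7]. A Markov chain $\{X_j\}_{j\ge1}$ on $K=\{1,\dots,k\}$ has transition matrix $M$ and prior $q$. In stage $j$ the decision maker names a state $\xi_j$, as a function of what she has seen so far, and learns whether $X_j=\xi_j$. With horizon $n$ she receives $u(X_n,\xi_n)$, where $u:K\times K\to[0,1]$. Her largest expected payoff is denoted $v_n(q)$. The leading case is the *matching utility* $u_*(i,j)=\mathbf 1\{i=j\}$.

**The objects we are interested in.** For a general prior we study the signs of $v_{n+1}(q)-v_n(q)$. For an invariant prior $\pi$, the sequence $v_n(\pi)$ is non-decreasing with limit $v_\infty(\pi)$ [7, Theorem 1]. There we study the *predictive learning index*
$$i(\pi,M)=\inf\{n\ge1: v_n(\pi)=v_\infty(\pi)\}\in\mathbb N\cup\{+\infty\}.$$
A decision maker who acts once every $t$ periods faces the matrix $M^t$, and her index is $i(\pi,M^t)$.

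**Main Results.** Theorem 1 gives one twelve-state transition matrix for which, under the matching utility, every sequence of signs is realized by some prior. Thus, once stationarity is dropped, not even eventual periodicity of the signs survives.

Theorem 2 shows that, under the same utility, $\{t: i(\pi,M^t)<+\infty\}$ can be any subset of $\mathbb N$, for a positive reversible matrix on sixteen states. Questions 1 and 2 of [7] ask whether finiteness of the index passes from $M$ to $M^2$, or back. By Theorem 2, no implication of this kind holds among any collection of powers.

Theorem 3 proves Conjecture 1 of [7]: under the matching utility, homothetic chains have index at most $k$. It also shows that the bound cannot be lowered, and that the assumption on the utility cannot be removed.

**Managerial Insights.** In a transient regime, the effect of postponing a deadline cannot in general be extrapolated from the effects of earlier postponements. In a steady state, the existence of a finite optimal observation window has to be checked again whenever the inspection frequency changes. Homothetic environments with the matching utility are an exception: $k-1$ observations suffice at every frequency.

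**Related Literature.** The closest work is [7]. Its Example 3 gives a strictly decreasing sequence of values, and its Proposition 1 gives a periodic chain with infinite index. Its Conjecture 1 was supported there by simulations.

Irregular behavior of finite-horizon dynamic programming is known in other settings. Piunovskiy [4] gives examples in which the optimal action depends on the parity of the horizon, and Balaji et al. [1] encode computations in value iteration. In those models the actions control the transitions, whereas here they only determine what is observed. Homothetic chains also appear in dynamic information provision (Renault, Solan and Vieille [6]).

We borrow three ideas. Representing the value by finitely many vectors goes back to Smallwood and Sondik [8]. Letting a finite stochastic system read the digits of a real parameter goes back to Rabin [5]. Turning a nearest-point problem into a linear one by lifting to a parabola is standard in geometry (Edelsbrunner and Seidel [3]).

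**Organization of the Paper.** Section 2 states the results. Section 3 sets up the recursion on which they rest, and Section 4 proves them. Section 5 discusses limitations and open problems. Two routine lemmas are proved in the Appendix.

**Notations.** Distributions are row vectors and payoffs are column vectors. We write $\mathbf 1$ for the all-ones vector, $e_j$ for the $j$-th unit vector, $m_j$ for the $j$-th row of $M$, and $\Pi$ for the matrix all of whose rows are $\pi$. Vectors are compared coordinatewise. The Euclidean norm and its operator norm are both written $\|\cdot\|$, and $\mathbb N=\{1,2,\dots\}$.

## 2 Main Results

### 2.1 General Prior

For an ergodic chain, $v_n(q)$ converges geometrically to $v_\infty(\pi)$, uniformly in $q$ [7, Corollary 1]. Our first result shows that the directions of the steps along the way are unconstrained.

**Theorem 1.** *Let $u=u_*$. There is a $12\times12$ stochastic matrix $M$ with positive rational entries that has the following property. For every sequence $(s_n)_{n\ge1}$ in $\{-1,+1\}$ there is a prior $q$ such that*
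$$s_n\cdot\big(v_{n+1}(q)-v_n(q)\big)>0,\qquad \forall n\ge1.$$

The matrix is explicit and does not depend on the sequence. For instance, under one of its priors, extending the horizon from $n$ to $n+1$ helps when $n$ is prime and hurts otherwise.

Partial observation is essential here. If the decision maker sees nothing, or sees the state after every stage, then each $v_n$ is a maximum of at most $k$ linear functions. The first $N$ signs are then determined by the position of $q$ relative to at most $Nk^2$ hyperplanes. A fixed chain therefore produces only $O(N^{k-1})$ patterns of length $N$, against $2^N$ in Theorem 1.

The idea of the proof is to label the relevant strategies of the $n$-stage problem by the points $x$ of a finite approximation to a Cantor set. Along a curve of priors $q_\theta$, strategy $x$ pays a constant minus a multiple of $(x-\theta)^2$. Optimizing over $x$ then reads the $n$-th digit of $\theta$.

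### 2.2 Stationary Markov Chains

#### 2.2.1 The Frequency of Observations

Recall that $M$ is *reversible* with respect to $\pi$ if $\pi(i)M(i,j)=\pi(j)M(j,i)$ for all $i,j$.

**Theorem 2.** *Let $u=u_*$. There is a distribution $\pi$ on sixteen states with the following property. For every $S\subseteq\mathbb N$ there is a stochastic matrix $M$ with positive entries, reversible with respect to $\pi$, such that*
$$\{t\in\mathbb N: i(\pi,M^t)<+\infty\}=S.$$
*The matrix can be chosen arbitrarily close to $\Pi$.*

The choices $S=\{1\}$ and $S=\{2\}$ answer Questions 1 and 2 of [7] negatively. For these two questions four states already suffice, as Example 1 in Subsection 4.3 shows.

In the construction, two strategies compete at each horizon, and their difference drifts slowly as the horizon grows. Eventually it enters one of two narrow windows. One ends the learning, and the other makes it last forever. The windows shrink so quickly with $t$ that one real parameter can select a window for every $t$ independently.

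#### 2.2.2 Homothetic Chains

A chain is *homothetic*, with center $\pi$ and ratio $\beta\in[0,1]$, if $M=\beta\,\mathrm{Id}+(1-\beta)\Pi$.

**Theorem 3.**

*(a) For $u=u_*$, every homothetic chain on $k$ states with center $\pi$ satisfies $i(\pi,M)\le k$.*

*(b) Equality holds in (a) when $\pi$ is uniform and $\beta>0$.*

*(c) For the homothetic chain with $\pi=(2,2,1,1,1)/7$ and $\beta=5/12$, there is a utility for which $i(\pi,M)=+\infty$.*

Powers of a homothetic matrix are homothetic, so (a) holds at every frequency. The matrix $\Pi$ is itself homothetic, and by Theorem 2 an arbitrarily small perturbation of it can destroy this conclusion.

## 3 A Payoff Profile Approach

### 3.1 Profiles and Dominant Sets

The values satisfy the dynamic programming equation [7, Eq. (7)]
$$v_{n+1}(q)=\max_{j\in K}\big\{q(j)\,v_n(m_j)+(1-q(j))\,v_n(q_{-j}M)\big\}.\tag{1}$$
Here $q_{-j}$ is $q$ conditioned on $K\setminus\{j\}$, and the second term is zero if $q(j)=1$.

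We rewrite (1) as a recursion on finite sets $\mathcal P_n\subset\mathbb R^K$, whose elements we call *profiles*. Let
$$\mathcal P_1=\{Mu(\cdot,j):j\in K\}.$$
For $u=u_*$ these are the columns of $M$. Given $\mathcal P_n$, let $h_n$ be its coordinatewise maximum. For $p\in\mathcal P_n$, let $p^j$ be $p$ with its $j$-th coordinate raised to $h_n(j)$, and set
$$\mathcal P_{n+1}=\{Mp^j: p\in\mathcal P_n,\ j\in K\}.$$
We call $Mp^j$ a *successor* of $p$.

A profile lists the expected payoffs of a strategy as a function of the state one period before play begins. The successor $Mp^j$ corresponds to testing $j$, playing optimally after a positive signal, and following $p$ after a negative one.

A subset $\mathcal B\subseteq\mathcal P_n$ is *dominant* if every $p\in\mathcal P_n$ satisfies $p\le p'$ for some $p'\in\mathcal B$.

### 3.2 Perturbations of an I.I.D. Chain

Let $f_i,g_i\in\mathbb R^d$, $i\in K$, satisfy $\sum_i\pi(i)f_i=0$ and $\sum_i g_i=0$. For a $d\times d$ matrix $B$, put
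$$M(i,j)=\pi(j)+f_i\cdot Bg_j.\tag{2}$$
Then $M\mathbf 1=\mathbf 1$ and $\pi M=\pi$. If $\pi$ has full support and $B$ is small, $M$ is a positive stochastic matrix.

For $z\in\mathbb R^d$, let $Fz\in\mathbb R^K$ have coordinates $f_i\cdot z$, and let $A=\sum_j g_jf_j^{\mathsf T}$. Multiplying out gives, for all scalars $\gamma,r$,
$$M(\gamma\mathbf 1+Fz+re_j)=\big(\gamma+\pi(j)r\big)\mathbf 1+FB(Az+rg_j).\tag{3}$$
When $B$ is small, successors can therefore be compared through the gains $\pi(j)r$, provided these gains are well separated.

## 4 Proofs

### 4.1 Preliminary Properties

The following two lemmas are proved in the Appendix.

**Lemma 1.** *For every prior $q$ and every $n\ge1$,*
$$v_n(qM)=\max_{p\in\mathcal P_n}qp,\qquad v_{n+1}(q)=\max_{p\in\mathcal P_n,\ j\in K}qp^j.$$

**Lemma 2.** *Let $\mathcal B$ be dominant in $\mathcal P_n$, and let $\pi$ be invariant.*

*(a) The maxima in Lemma 1 and in the definition of $h_n$ may be taken over $\mathcal B$. The successors of the elements of $\mathcal B$ form a dominant set in $\mathcal P_{n+1}$.*

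*(b) If $h_n\in\mathcal B$, then $i(\pi,M)\le n$.*

*(c) If $h_n\notin\mathcal B$ and $\pi$ has full support, then $i(\pi,M)>n$.*

### 4.2 Proof of Theorem 1

#### 4.2.1 The Chain

Fix a rational $\varepsilon\in(0,10^{-4}]$. The states are the six in the table, together with a mirror image $\bar i$ of each. We set $\pi(\bar i)=\pi(i)$, $f_{\bar i}=-f_i$ and $g_{\bar i}=-g_i$.

| state | $\pi$ | $f$ | $g$ |
|---|---|---|---|
| $\mathsf o$ | $3/20$ | $(0,0,0)$ | $(1,1,0)$ |
| $\mathsf a_s$, $s=\pm1$ | $(1-\varepsilon s/4)/10$ | $(-11,-9,0)$ | $(0,s/40,0)$ |
| $\mathsf b_1$ | $1/20$ | $(8,0,0)$ | $(1/16,0,9/256)$ |
| $\mathsf b_2$ | $1/20$ | $(0,8,0)$ | $(0,0,6/256)$ |
| $\mathsf b_3$ | $1/20$ | $(0,0,8)$ | $(0,0,1/256)$ |

Define $M$ by (2) with $B=\varepsilon\,\mathrm{Id}$. Since $\|f_i\|_1\le20$ and $\|g_j\|_\infty\le1$, we have $|M(i,j)-\pi(j)|\le20\varepsilon$, so $M$ is positive. The contributions of $\mathsf a_{+1}$ and $\mathsf a_{-1}$ to $A$ cancel, as do those of their mirror images. Hence
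$$A(z_1,z_2,z_3)=\Big(z_1,\ 0,\ \frac{9z_1+6z_2+z_3}{16}\Big).$$

For $s=\pm1$, let $\phi_s(x)=s(3+x)/4$. The maps $\phi_{+1}$ and $\phi_{-1}$ send $[-1,1]$ onto $[1/2,1]$ and $[-1,-1/2]$, respectively. Define
$$T_1=\{1\},\qquad T_{n+1}=\phi_{+1}(T_n)\cup\phi_{-1}(T_n).$$
Then $1\in T_n\subset[-1,1]$ for every $n$. Put
$$\kappa=\frac3{1-\varepsilon},\qquad v=\frac3{20}+\varepsilon(\kappa+1),\qquad \zeta_n(x)=\big(1,\ x,\ x^2-16^{1-n}\big).$$
Note that $\|\zeta_n(x)\|_\infty\le1$ on $[-1,1]$. Finally, let
$$p_n^\pm(x)=\big(v-\varepsilon^n(\kappa+x)\big)\mathbf 1\pm\varepsilon^nF\zeta_n(x).$$

**Claim 1.** *For every $n$, the set $\mathcal B_n=\{p_n^+(x),p_n^-(x):x\in T_n\}$ is a dominant subset of $\mathcal P_n$.*

*Proof of Claim 1.* The vectors $p_1^\pm(1)$ are the columns of $M$ indexed by $\mathsf o$ and $\bar{\mathsf o}$. Their entries exceed $0.14$, and all other entries of $M$ are below $0.11$. This proves the case $n=1$.

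Assume the claim for $n$. By Lemma 2(a), it suffices to examine the successors of $\mathcal B_n$. Mirroring the states preserves $M$ and $h_n$ and exchanges $p_n^+(x)$ with $p_n^-(x)$. We may therefore restrict attention to $p=p_n^+(x)$. Write $r(j)=\varepsilon^{-n}(h_n(j)-p(j))$. By (3),
$$Mp^j=\Big(v+\varepsilon^n\big(\pi(j)r(j)-\kappa-x\big)\Big)\mathbf 1+\varepsilon^{n+1}F\big(A\zeta_n(x)+r(j)g_j\big).\tag{4}$$

At $\mathsf a_s$ and at $\bar{\mathsf a}_s$, the elements of $\mathcal B_n$ take the values
$$v+\varepsilon^n\big(-\kappa-y\pm(11+9y)\big),\qquad y\in T_n.$$
The largest is $v+\varepsilon^n(19-\kappa)$, attained at $y=1$. It follows that
$$r(\mathsf a_s)=30+10x,\qquad r(\bar{\mathsf a}_s)=8-8x\le16.$$
Moreover, $r\le2$ at $\mathsf o$ and $\bar{\mathsf o}$, and $r\le2+8+8=18$ at the remaining six states.

For $j=\mathsf a_s$ we obtain
$$\pi(j)r(j)=3+x-\varepsilon\phi_s(x),$$
$$A\zeta_n(x)+r(j)g_j=\big(1,\ \phi_s(x),\ \phi_s(x)^2-16^{-n}\big)=\zeta_{n+1}(\phi_s(x)).$$
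Since $3-\kappa=-\varepsilon\kappa$, equation (4) gives $Mp^{\mathsf a_s}=p_{n+1}^+(\phi_s(x))$. Hence $\mathcal B_{n+1}\subseteq\mathcal P_{n+1}$.

Now let $j\notin\{\mathsf a_{+1},\mathsf a_{-1}\}$. The bounds on $r$ give $\pi(j)r(j)\le1.61$, whereas $\pi(\mathsf a_s)r(\mathsf a_s)\ge1.99$. They also give $\|A\zeta_n(x)+r(j)g_j\|_\infty\le19$. The last term in (4) is thus bounded in each coordinate by $380\varepsilon^{n+1}$ for $j$, and by $20\varepsilon^{n+1}$ for $\mathsf a_s$. Consequently,
$$Mp^{\mathsf a_s}-Mp^j\ge\varepsilon^n(0.38-400\varepsilon)\mathbf 1\ge0.$$
So $\mathcal B_{n+1}$ is dominant. ∎

#### 4.2.2 The Priors

For $\theta\in[-1,1]$, let $\mu_\theta$ be the distribution with
$$\mu_\theta(\mathsf b_1)=\frac{\kappa-\theta^2/2}8,\qquad \mu_\theta(\mathsf b_2)=\frac{1+\theta}8,\qquad \mu_\theta(\bar{\mathsf b}_3)=\frac1{16},$$
and with the remaining mass on $\mathsf o$. The three displayed masses are non-negative and sum to less than $1$. Our priors are $q_\theta=\mu_\theta M$.

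For $x\in[-1,1]$,
$$\mu_\theta F\zeta_n(x)=\big(\kappa-\tfrac{\theta^2}2,\ 1+\theta,\ -\tfrac12\big)\cdot\zeta_n(x)=\kappa+x+\tfrac12\big(16^{1-n}-(x-\theta)^2\big).$$
This is positive, because $\kappa+x>2$ and $(x-\theta)^2\le4$. Thus $\mu_\theta p_n^+(x)>\mu_\theta p_n^-(x)$, and Lemma 1 and Claim 1 yield the exact formula
$$v_n(q_\theta)=v+\frac{\varepsilon^n}2\Big(16^{1-n}-\operatorname{dist}(\theta,T_n)^2\Big).\tag{5}$$

Let $(s_n)$ be given. For each $n$, the nested intervals $\phi_{-s_n}\circ\cdots\circ\phi_{-s_m}([-1,1])$, $m\ge n$, shrink to a point $\theta_n$. These points satisfy $\theta_n=\phi_{-s_n}(\theta_{n+1})$. We take $q=q_{\theta_1}$.

The set $T_{m+1}$ is symmetric about zero. For $y\in[-1,1]$, its nearest point to $\phi_s(y)$ therefore has sign $s$ and lies in $\phi_s(T_m)$. Hence
$$\operatorname{dist}(\phi_s(y),T_{m+1})=\tfrac14\operatorname{dist}(y,T_m).$$
Iterating gives $\operatorname{dist}(\theta_1,T_n)=4^{1-n}(1-\theta_n)$, and (5) becomes
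$$v_n(q)-v=8\Big(\frac\varepsilon{16}\Big)^n\theta_n(2-\theta_n).\tag{6}$$

If $s_n=-1$, then $\theta_n\in[1/2,1]$ and $\theta_n(2-\theta_n)\in[3/4,1]$. If $s_n=+1$, then $\theta_n\in[-1,-1/2]$ and $\theta_n(2-\theta_n)\in[-3,-5/4]$. Thus $v-v_n(q)$ has sign $s_n$, and $|v-v_{n+1}(q)|<|v-v_n(q)|$. It follows that $v_{n+1}(q)-v_n(q)$ has sign $s_n$. ∎

### 4.3 Proof of Theorem 2

#### 4.3.1 Two Competing Profiles

Let $k\ge3$. Take weights $w_i\ge1$ and vectors $g_i\in\mathbb R^d$ such that
$$\sum_i g_i=0,\qquad \sum_i\frac{g_ig_i^{\mathsf T}}{w_i}=\mathrm{Id}.\tag{7}$$
Put $W=\sum_iw_i$, $\pi(i)=w_i/W$ and $f_i=g_i/w_i$. Define $M$ by (2), with $B$ symmetric and small enough for $M$ to be positive.

The quantity $w_iM(i,j)=w_iw_j/W+g_i\cdot Bg_j$ is symmetric in $i$ and $j$, so $M$ is reversible. Since $A=\mathrm{Id}$, identity (3) shows that $M^t$ has the form (2) with $B^t$ in place of $B$. Also, (7) implies $\|g_i\|^2\le w_i$. Hence $\|f_i\|\le1$, and the matrices
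$$R_i=\mathrm{Id}-\frac{2g_ig_i^{\mathsf T}}{w_i}$$
have norm at most $1$.

We use the following terms.

- Two states are *twins* if they have equal weights and opposite vectors.
- A vector $z$ is a *position at horizon $n$* if $\{\gamma\mathbf 1+Fz,\ \gamma\mathbf 1-Fz\}$ is dominant in $\mathcal P_n$ for some $\gamma$.
- The *score* of state $i$ at $z$ is $|g_i\cdot z|$.
- A single state, or a pair of twins, *wins* at $z\ne0$ if its score exceeds that of every other state by at least $W\|B\|\,\|z\|$.

**Lemma 3.** *Let $z$ be a position at horizon $n$.*

*(a) We have $i(\pi,M)>n$ if and only if $z\ne0$.*

*(b) If twins $j,\bar j$ win at $z$, then $BR_jz$ is a position at horizon $n+1$.*

*(c) If a single state wins at $z$, then $i(\pi,M)=n+1$.*

*Proof of Lemma 3.* We have $h_n=\gamma\mathbf 1+|Fz|$, with the absolute value taken coordinatewise. By (7), $\pi Fz=0$ and $\sum_iw_i(f_i\cdot z)^2=\|z\|^2$. So $Fz$ has coordinates of both signs unless $z=0$, and (a) follows from Lemma 2.

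For each state $j$, choose $\sigma_j=\pm1$ with $\sigma_j\,g_j\cdot z\le0$. Raising $\gamma\mathbf 1-\sigma_jFz$ at $j$ changes nothing, and raising $\gamma\mathbf 1+\sigma_jFz$ at $j$ adds $2|g_j\cdot z|/w_j$. By (3), the corresponding successors are
$$\gamma\mathbf 1-\sigma_jFBz\qquad\text{and}\qquad\Big(\gamma+\frac{2|g_j\cdot z|}W\Big)\mathbf 1+\sigma_jFBR_jz.$$
In both expressions, every coordinate of the last term has absolute value at most $\|B\|\|z\|$.

Consider the successors of the second kind that belong to winning states. Their constant term exceeds that of every other successor by at least $2\|B\|\|z\|$, so they form a dominant set. For winning twins we have $R_{\bar j}=R_j$ and $\sigma_{\bar j}=-\sigma_j$, which proves (b). For a single winner the dominant set is a singleton, and (c) follows from Lemma 2(b) and part (a). ∎

Winning is unaffected by rescaling $z$, and the update in (b) is linear. We therefore record positions only up to a non-zero factor.

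**Example 1.** Let $u=u_*$. Take twins of weight $18$ with vectors $\pm(3,0)$, and twins of weight $2$ with vectors $\pm(0,1)$. Their scores are $3|z_1|$ and $|z_2|$, and the corresponding matrices $R_j$ set $z_1$ or $z_2$ to zero. Let $B=\varepsilon L$ with $\varepsilon>0$ small. The columns of the heavy twins dominate the other columns, so the first position for $M^t$ is $L^t(1,0)$. Lemma 3 gives the following.

- Let $L=\begin{pmatrix}0&1\\1&1\end{pmatrix}$. The positions are $(0,1),(0,0)$ for $M$, and $(1,1),(1,2),(1,2),\dots$ for $M^2$. Thus $i(\pi,M)=2$ and $i(\pi,M^2)=+\infty$.
- Let $L=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. The positions are $(1,1),(1,-1),(1,-1),\dots$ for $M$, and $(1,0),(0,0)$ for $M^2$. Thus $i(\pi,M)=+\infty$ and $i(\pi,M^2)=2$.

#### 4.3.2 The Chain

Let $d=4$ and $\theta\in[1.01,1.02]$. Eleven of the states are listed below.

| states | weight of each | vectors |
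|---|---|---|
| twins $\mathsf o,\bar{\mathsf o}$ | $40000$ | $\pm(\theta,1,0,0)$ |
| twins $\mathsf a,\bar{\mathsf a}$ | $324$ | $\pm(9,0,0,0)$ |
| twins $\mathsf b,\bar{\mathsf b}$ | $200$ | $\pm(0,0,10,0)$ |
| twins $\mathsf c,\bar{\mathsf c}$ | $20000$ | $\pm(-26,36,0,10)$ |
| $\mathsf d$ | $20000$ | $(-25,35,0,0)$ |
| $\mathsf d',\mathsf d''$ | $20000$ | $-g_{\mathsf d}/2$ each |

These vectors sum to zero. Their contribution to the second sum in (7) is $\operatorname{diag}(\frac12,0,1,0)+N$, where the diagonal part comes from the $\mathsf a$ and $\mathsf b$ twins. The matrix $N$ is positive semidefinite, its third row vanishes, and its trace is below $0.35$. Hence $Q=\operatorname{diag}(\frac12,1,0,1)-N$ is positive semidefinite, with norm at most $1$.

To complete (7), take a $5\times4$ matrix whose columns are an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^5$. Its rows $x_1,\dots,x_5$ satisfy $\sum x_l=0$, $\sum x_lx_l^{\mathsf T}=\mathrm{Id}$ and $\|x_l\|\le1$. Add five *auxiliary* states of weight $1$, with vectors $Q^{1/2}x_l$. Now (7) holds, and each auxiliary state has score at most $\|z\|$. We have $W<2\cdot10^5$, and $\pi$ does not depend on $\theta$.

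Let $\lambda=10^{-4}$ and
$$L(\delta)=\begin{pmatrix}1&0&0&0\\0&\frac{1+\delta}2&\frac{1-\delta}2&0\\0&\frac{1-\delta}2&\frac{1+\delta}2&0\\0&0&0&1/\delta\end{pmatrix}.$$
This matrix has eigenvalues $1,1,\delta,1/\delta$, and $L(\lambda)^t=L(\lambda^t)$. Fix any $\varepsilon\in(0,10^{-19}]$, and let $M_\theta$ be the matrix (2) associated with $\varepsilon L(\lambda)$.

Writing $\delta=\lambda^t$, the power $M_\theta^t$ is associated with $B=\varepsilon^tL(\delta)$, and
$$W\|B\|=W(\varepsilon/\lambda^3)^t\delta^2\le\delta^2/40.\tag{8}$$
Each entry of $M_\theta^t$ is within $46\|B\|<10^{-13}$ of the corresponding entry of $\Pi$. So $M_\theta$ is positive, and the columns $\mathsf o,\bar{\mathsf o}$ of $M_\theta^t$ dominate its other columns. Thus $Bg_{\mathsf o}$ is a position at horizon $1$.

**Claim 2.** *Fix $t$ and let $\delta=\lambda^t$. Suppose that $\theta\in[1.01,1.02]$ has the form*
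$$\theta=(1+\delta^2)^m(1+\tau\delta^2)$$
*for an integer $m\ge0$. If $\tau\in[1.05,1.15]$, then $i(\pi,M_\theta^t)=2m+3$. If $\tau\in[0.85,0.95]$, then $i(\pi,M_\theta^t)=+\infty$.*

*Proof of Claim 2.* For $\rho\in[1,1.02]$, set
$$y(\rho)=(2\rho,\ 1+\delta,\ 1-\delta,\ 0),\qquad y'(\rho)=(\rho,\ 1+\delta^2,\ 1-\delta^2,\ 0).$$
Their norms are at most $3$ and $2$, respectively. The first position is proportional to $y(\theta)$. The matrix $R_{\mathsf a}$ halves the first coordinate, and $R_{\mathsf b}$ sets the third to zero. Therefore
$$L(\delta)R_{\mathsf a}\,y(\rho)=y'(\rho),\qquad L(\delta)R_{\mathsf b}\,y'(\rho)=\frac{1+\delta^2}2\;y\Big(\frac\rho{1+\delta^2}\Big).\tag{9}$$

At $y(\rho)$, the $\mathsf a$ twins have score at least $18$, and every other score is at most $52\cdot1.02-36=17.04$. By (8), the $\mathsf a$ twins win.

At $y'(\rho)$, write $\rho=1+\omega\delta^2$. The scores of $\mathsf b$, $\mathsf c$ and $\mathsf d$ are, respectively,
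$$10-10\delta^2,\qquad 10+(36-26\omega)\delta^2,\qquad 10+(35-25\omega)\delta^2.$$
Apart from these states and $\bar{\mathsf b},\bar{\mathsf c}$, no score exceeds $9.18$. By (8), a lead of $\delta^2/20$ suffices to win. Hence:

- the $\mathsf b$ twins win if $\omega\ge1.85$;
- the single state $\mathsf d$ wins if $\omega\in[1.05,1.15]$;
- the $\mathsf c$ twins win if $\omega\in[0.85,0.95]$.

For $1\le l\le m$, we have $1+1.85\delta^2\le(1+\delta^2)^l(1+\tau\delta^2)\le1.02$. By (9) and Lemma 3(b), the $\mathsf a$ and $\mathsf b$ twins therefore win alternately until horizon $2m+2$, where the position is $z^*=y'(1+\tau\delta^2)$. If $\tau\in[1.05,1.15]$, Lemma 3(c) gives the index $2m+3$.

Suppose now that $\tau\in[0.85,0.95]$, so that the $\mathsf c$ twins win at $z^*$. We show that all later positions lie in the cone
$$Z=\big\{z\ne0:\ \|(z_1,z_2,z_3)\|\le|z_4|/20\big\}.$$
The first three coordinates of each vector in the table have norm below $45$. At $z\in Z$, the score of the $\mathsf c$ twins thus lies between $7.75|z_4|$ and $12.25|z_4|$. Every other score is at most $2.25|z_4|$, and $\|z\|\le1.01|z_4|$. So the $\mathsf c$ twins win throughout $Z$.

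The fourth coordinate of $R_{\mathsf c}z$ is $z_4-(g_{\mathsf c}\cdot z)/1000$. Its absolute value is at least $0.98|z_4|$ for $z\in Z$, and at least $1/100$ for $z=z^*$. In both cases it is at least $\|z\|/200$. The fourth coordinate of $L(\delta)R_{\mathsf c}z$ then has absolute value at least $\|z\|/(200\delta)\ge50\|z\|$, while its first three coordinates have norm at most $\|z\|$.

Thus $L(\delta)R_{\mathsf c}$ maps $Z\cup\{z^*\}$ into $Z$. The position never vanishes, and by Lemma 3(a) the index is infinite. ∎

#### 4.3.3 The Choice of the Parameter

Let $S\subseteq\mathbb N$. We construct closed intervals $[1.01,1.02]=J_0\supseteq J_1\supseteq\cdots$ such that $J_{t-1}$ has length at least $3\lambda^{2t}$.

Suppose that $J_{t-1}$ has been chosen, with left endpoint $\alpha$, and put $\delta=\lambda^t$. Let $\tau_0=1.05$ if $t\in S$, and $\tau_0=0.85$ otherwise. Consider the intervals
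$$I_m=(1+\delta^2)^m\cdot\big[1+\tau_0\delta^2,\ 1+(\tau_0+0.1)\delta^2\big],\qquad m\ge0.$$
Let $J_t$ be the first of them whose left endpoint is at least $\alpha$.

Since $I_0$ lies to the left of $1.01$, the left endpoint of $J_t$ is at most $\alpha(1+\delta^2)$. Its right endpoint is then at most $\alpha(1+\delta^2)^2\le\alpha+3\delta^2$, so $J_t\subseteq J_{t-1}$. Its length is at least $\delta^2/10\ge3\lambda^{2(t+1)}$, and the construction continues.

Take $\theta\in\bigcap_tJ_t$. By Claim 2, $i(\pi,M_\theta^t)$ is finite exactly when $t\in S$. Choosing $\varepsilon$ small makes $M_\theta$ as close to $\Pi$ as desired. ∎

### 4.4 Proof of Theorem 3

#### 4.4.1 Proof of Parts (a) and (b)

For $u=u_*$ we may start the recursion one step earlier, with the convention $\mathcal P_0=\{0\}$ and $h_0=\mathbf 1$. Raising the zero vector at $j$ gives $e_j$, so $\mathcal P_1$ is unchanged. The second identity of Lemma 1 then also holds for $n=0$.

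Define
$$b_0=0,\qquad b_{n+1}=\beta b_n+(1-\beta)v_{n+1}(\pi),\qquad d_n=h_n-b_n\mathbf 1.$$
For $p\in\mathcal P_n$ we have $Mp^j=\beta p^j+(1-\beta)(\pi p^j)\mathbf 1$. By Lemma 1,
$$Mp^j-b_{n+1}\mathbf 1\le\beta\,(p^j-b_n\mathbf 1),\tag{10}$$
with equality when $\pi p^j=v_{n+1}(\pi)$. Raising changes at most one coordinate, and $p^j\le h_n$. So (10) has two consequences:

- (F1) Every $p\in\mathcal P_n$ exceeds $b_n$ in at most $n$ coordinates.
- (F2) $d_{n+1}\le\beta d_n$.

**Claim 3.** *There are sets $\emptyset=D_0\subset D_1\subset\dots\subset D_k=K$, with $|D_n|=n$, and profiles $p_n\in\mathcal P_n$ such that:*

*(i) $p_n=h_n$ on $D_n$, and $p_n=b_n$ outside $D_n$;*

*(ii) $d_n\ge0$, and $\pi(i)d_n(i)\ge\pi(j)d_n(j)$ whenever $i\in D_n$ and $j\notin D_n$.*

*Moreover, $d_{n+1}=\beta d_n$ on $D_{n+1}$ for every $n<k$.*

*Proof of Claim 3.* For $n=0$ take $p_0=0$. Assume (i) and (ii) for some $n<k$. Let $\ell$ maximize $\pi(j)d_n(j)$ over $j\notin D_n$, and put $D_{n+1}=D_n\cup\{\ell\}$. By (ii), this set carries the $n+1$ largest of the non-negative numbers $\pi(i)d_n(i)$.

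For any $p\in\mathcal P_n$ and $j\in K$, the vector $p^j$ is at most $h_n$. By (F1), it exceeds $b_n$ in at most $n+1$ coordinates. Therefore
$$\pi p^j\le b_n+\sum_{i\in D_{n+1}}\pi(i)d_n(i)=\pi p_n^\ell,$$
and so $\pi p_n^\ell=v_{n+1}(\pi)$.

Equality thus holds in (10) for $p_{n+1}:=Mp_n^\ell$. This profile equals $b_{n+1}+\beta d_n$ on $D_{n+1}$, and $b_{n+1}$ elsewhere. Combining $p_{n+1}\le h_{n+1}$ with (F2) gives
$$d_{n+1}=\beta d_n\ \text{ on }D_{n+1},\qquad 0\le d_{n+1}\le\beta d_n\ \text{ outside }D_{n+1}.$$
These relations yield (i) and (ii) for $n+1$. ∎

At $n=k$, Claim 3 gives $h_k=p_k\in\mathcal P_k$. Part (a) follows from Lemma 2(b).

If $\pi$ is uniform, each $d_n$ is a constant vector by symmetry. Claim 3 then gives $d_n=\beta^n\mathbf 1$ for $n\le k$. When $\beta>0$ and $n<k$, (F1) shows that $h_n\notin\mathcal P_n$. Part (b) follows from Lemma 2(c).

#### 4.4.2 Proof of Part (c)

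Let $w=(2,2,1,1,1)$, so that $12My=5y+(w\cdot y)\mathbf 1$ for every $y$. Put
$$x=(0,0,0,4,0),\qquad x'=(1,0,1,0,0).$$
Define $u(\cdot,1)=\mathbf 1-x/4$, and $u(\cdot,j)=\mathbf 1-x'/4$ for $j\ge2$.

We claim that for every $n$, after a relabeling of the states that preserves $\pi$ and hence $M$, there is a dominant subset of $\mathcal P_n$ of the form
$$\{H-\gamma Mx,\ H-\gamma Mx'\},\qquad H\in\mathbb R^5,\ \gamma>0.\tag{11}$$
This holds for $n=1$. Assume it for $n$. We compute
$$12Mx=(4,4,4,24,4),\qquad 12Mx'=(8,3,8,3,3).$$
Subtracting their coordinatewise minimum shows that the two profiles in (11) are $h_n-\frac\gamma{12}r$ and $h_n-\frac\gamma{12}r'$, where
$$r=(0,1,0,21,1),\qquad r'=(4,0,4,0,0).$$
In particular, neither equals $h_n$.

Their successors are $Mh_n-\frac\gamma{12}My$, where $y$ is obtained from $r$ or $r'$ by setting one coordinate to zero. Two of the possibilities are
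$$\tilde x=(0,0,4,0,0),\qquad \tilde x'=(0,1,0,0,1).$$
Every other $y$ keeps the fourth coordinate of $r$ or the first coordinate of $r'$. It therefore has $w\cdot y\ge8$, so that $12My\ge8\cdot\mathbf 1\ge12M\tilde x'$. The successors given by $\tilde x$ and $\tilde x'$ thus form a dominant set.

The permutation $1\leftrightarrow2$, $3\mapsto5\mapsto4\mapsto3$ preserves $\pi$ and carries $(x,x')$ to $(\tilde x,\tilde x')$. This proves (11) for $n+1$. By Lemma 2(c), the index exceeds every $n$. ∎

## 5 Discussion and Open Problems

Theorems 1 and 2 determine which patterns are possible. They leave open how large or how common the effects are.

- *The size of the fluctuations.* In an ergodic chain the fluctuations must decay geometrically [7, Corollary 1]. Those in (6) decay very quickly, and the priors we use form a Cantor set on a curve.

  **Question 1.** For each $\rho<1$, is there a chain as in Theorem 1, possibly with more states, in which every pattern occurs with $|v_{n+1}(q)-v_n(q)|\ge c\rho^n$ for some $c>0$?

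- *The role of ties.* The distribution in Theorem 2 has two most likely states, and such a tie is necessary. If an ergodic chain has a unique most likely stationary state, then one column of $M^t$ dominates the others for all large $t$. For those $t$, the matching utility gives $i(\pi,M^t)=1$.

- *The number of states.* With two states every signal reveals the state, so neither phenomenon can occur. We have not tried to minimize the numbers twelve and sixteen.

  **Question 2.** What are the smallest state spaces for which Theorems 1 and 2 hold?

## Appendix: Additional Proofs

### A.1 Proof of Lemma 1

For $n=1$, the first identity is the definition of $v_1$. Suppose it holds for $n$. Applying it to point masses gives $h_n(j)=v_n(m_j)$. Applying it to $q_{-j}$ in (1) then gives
$$v_{n+1}(q)=\max_{j\in K}\Big\{q(j)h_n(j)+\max_{p\in\mathcal P_n}\sum_{i\ne j}q(i)p(i)\Big\}=\max_{p,\,j}\,qp^j.$$
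This is the second identity for $n$. Replacing $q$ by $qM$ gives the first identity for $n+1$. ∎

### A.2 Proof of Lemma 2

Part (a) holds because $p\le p'$ implies $p^j\le(p')^j$, and multiplication by a distribution or by $M$ preserves inequalities.

If $h_n\in\mathcal B$, then $\{h_n\}$ is dominant. By (a) and induction, $\{M^lh_n\}$ is dominant in $\mathcal P_{n+l}$ for every $l\ge0$. Lemma 1 gives $v_{n+l}(\pi)=\pi M^lh_n=\pi h_n$, which proves (b).

For (c), choose $p\in\mathcal B$ with $\pi p=v_n(\pi)$. Since $p\ne h_n$, some $j$ has $p(j)<h_n(j)$. As $\pi(j)>0$,
$$v_\infty(\pi)\ge v_{n+1}(\pi)\ge\pi p^j>v_n(\pi).\qquad∎$$
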